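\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}

\title{ADMM for Deep Learning with Global Convergence\\ to Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dlADMM algorithm of Wang, Yu, Chen and Zhao trains a neural network by backward and forward sweeps of the Alternating Direction Method of Multipliers (ADMM). Its theory leaves three gaps: 1) the limit points may be saddle points, 2) the iteration is neither invertible nor continuous, so the usual saddle avoidance theorems do not apply, and 3) the hypotheses fail for ReLU networks. We close these gaps by making a slightly random choice of the step parameters that dlADMM leaves free. For ReLU and leaky ReLU networks of any size, with arbitrarily small decay of the weights and biases toward a generic center, we prove that the iterates from any given initialization almost surely converge linearly to a strict local minimizer of the penalized training problem. The condition $\rho>2H$ is unchanged, and nothing is assumed about the data or the iterates. An example shows that the center must be generic. For smooth activations, an arbitrary center and a sufficiently large penalty weight, we prove that any limit point is almost surely second-order stationary. For the unregularized square loss, such a point is a global minimizer of the unrelaxed problem when the last hidden layer has one neuron per sample.
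\end{abstract}

\section{Introduction}
Splitting methods train a network by treating the output of each layer as a separate variable, which reduces training to simple layerwise subproblems \cite{taylor}. The dlADMM algorithm of Wang, Yu, Chen and Zhao \cite{dladmm} solves these subproblems in a backward and a forward sweep without inverting a matrix. Their main theorem takes $\rho>2H$, where $\rho$ is the ADMM parameter and $H$ is the Lipschitz constant of the gradient of the loss. It states that, from any initialization, the iterates have a limit point and all limit points are critical for a penalized training problem. They also show that the smallest squared step among the first $k$ iterations is $o(1/k)$.

Three difficulties separate this statement from convergence to a minimizer. \textbf{1. Critical points can be saddle points.} Descent inequalities and subgradient bounds do not distinguish a saddle point from a minimizer. \textbf{2. The iteration is singular.} Standard proofs of saddle avoidance pull a null set back through an invertible map. The exact updates of dlADMM erase variables, so one iteration maps the whole state space into a null set. \textbf{3. The hypotheses fail for ReLU.} The proof in \cite{dladmm} assumes that the activation subproblem has a continuous solution and that the objective is coercive. For ReLU the solution jumps across a ray, and the two sweeps can choose different branches. Coercivity fails for every activation as long as the biases are unpenalized.

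We treat these difficulties together. The quadratic approximations in dlADMM use one step parameter per coordinate, and their trial values are left open in \cite{dladmm}. We take a curvature bound times independent random factors in $[1,1+\varepsilon]$, with $\varepsilon>0$ arbitrarily small. No noise is added to the iterates, and the augmented Lagrangian decreases on every run. Our results are the following.
\begin{itemize}
\item For ReLU and leaky ReLU, from any given initialization, the whole sequence almost surely converges to a \emph{strict local minimizer}, at a linear rate (Theorem \ref{thm:main}). The regularizer is a quadratic decay of weights and biases toward a generic center. Its coefficients and its center may be arbitrarily close to zero.
\item For a prescribed center, including ordinary weight decay with unpenalized biases, we prove second-order stationarity of limit points. For wide smooth networks without regularization, any limit point is a global minimizer of the unrelaxed problem (Theorem \ref{thm:fixed}).
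\item With center zero, an open set of initializations of a ReLU network can converge to a point that is not a local minimizer (Proposition \ref{prop:example}). Thus genericity cannot be dropped from the first result.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:algorithm} specifies the algorithm. Section \ref{sec:convergence} contains the theorems, Section \ref{sec:example} the example, and Section \ref{sec:conclusion} the remaining questions. The supplementary materials prove the key properties.

\section{Related Work}\label{sec:related}
Two lines of research bear on our results.

\textbf{Splitting methods for deep learning:} Wang et al.\ extended dlADMM to other architectures, again with convergence to critical points \cite{journal}. Zeng et al.\ proved convergence of the whole sequence to a critical point for block coordinate descent \cite{zengbcd}, and to a KKT point for an ADMM with smooth activations \cite{zengadmm}. Xu et al.\ derived rates in terms of the Kurdyka--{\L}ojasiewicz exponent \cite{xu}, and Cui et al.\ computed directional stationary points by majorization \cite{cui}. These are all first-order guarantees. Akiyama reached global minima with a specially designed block method, which requires linearly independent inputs, a particular initialization and, for ReLU, skip connections \cite{akiyama}. Our descent estimate follows \cite{dladmm,wyz}, and our passage from a limit point to a limit is the standard {\L}ojasiewicz argument \cite{abs}.

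\textbf{Saddle avoidance:} Lee et al.\ used the stable manifold theorem for first-order methods whose iteration is a local diffeomorphism \cite{lee}. Mu\c{s}at and Boumal treated iterations that vary with time \cite{musat}. The closest results for ADMM are those of Hong et al.\ for linearized ADMM \cite{hong} and of Li et al.\ for Bregman ADMM \cite{li}. Both concern smooth objectives, linear constraints and random initialization, and neither covers exact updates without proximal terms. The idea of escaping saddle points from a fixed initialization through random step sizes is due to Chen, Li and Lu, who studied smooth coordinate descent under conditions on the Hessians \cite{chen}. Our Lemma \ref{lem:cone} combines the energy argument of \cite{lee,chen} with a comparison of two coupled runs, as in \cite{jin}. For nonsmooth functions, Davis et al.\ proved that bounded runs of perturbed subgradient methods converge to local minimizers after a generic linear tilt of all variables, provided the function is semialgebraic and Clarke regular \cite{ddj}. For those methods regularity cannot be omitted \cite{jiajin}. Our ReLU objective is not Clarke regular, and the center tilts only the network parameters. We know of no earlier theorem giving convergence to local minimizers for an ADMM on general deep ReLU networks.

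\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline
$L\ge2$, $n_l$, $N$ & Depth, width of layer $l$, number of samples.\\
$\omega=(W_l,b_l)_{l\le L}$ & Weights $W_l\in\mathbb R^{n_l\times n_{l-1}}$ and biases $b_l\in\mathbb R^{n_l}$.\\
$\hat\omega=(\hat W_l,\hat b_l)_{l\le L}$ & Center of the regularizer.\\
$z_l,a_l\in\mathbb R^{n_l\times N}$ & Auxiliary variables; $a_0=x$ is the input matrix.\\
$p_l=W_la_{l-1}+b_l\one^T$ & Output of the $l$-th affine map.\\
$f$, $R$ & Entrywise activation and loss (the labels are part of $R$).\\
$\nu_l$ & Equal to $\nu$ for $l<L$ and to $\rho$ for $l=L$.\\
\hline
\end{tabular}
\end{table}

\section{The dlADMM Algorithm}\label{sec:algorithm}
We state the training problem in Section \ref{sec:problem}, recall the iteration in Section \ref{sec:iteration}, and choose its step parameters in Section \ref{sec:steps}.

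\subsection{Problem Formulation}\label{sec:problem}
The notation is collected in Table \ref{tab:notation}. All norms are Euclidean or Frobenius. For $\lambda,\mu\ge0$ and $\nu>0$, put
\[
\Omega=\sum_{l\le L}\Big(\frac\lambda2\|W_l-\hat W_l\|^2+\frac\mu2\|b_l-\hat b_l\|^2\Big),\qquad
\Psi=\frac\nu2\sum_{l<L}\big(\|z_l-p_l\|^2+\|a_l-f(z_l)\|^2\big).
\]
\begin{problem}\label{prob:1}
Minimize $R(z_L)+\Omega$ subject to $z_l=p_l$ $(l\le L)$ and $a_l=f(z_l)$ $(l<L)$.
\end{problem}
The algorithm is applied to the following relaxation.
\begin{problem}\label{prob:2}
Minimize $F=R(z_L)+\Omega+\Psi$ subject to $z_L=p_L$.
\end{problem}
For $\mu=0$ these are the problems of \cite{dladmm} with a quadratic regularizer. We also allow $\mu>0$, because otherwise the coercivity assumed there cannot hold. Indeed, take all $W_l=0$, let $b_1\to\infty$ with the other biases fixed, and compute $z,a$ by a forward pass. If $\mu=0$, then $F$ stays constant.

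\subsection{The Backward and Forward Sweeps}\label{sec:iteration}
A \emph{state} is $X=(\omega,z,a,u)$, and the augmented Lagrangian is
\[
L_\rho(X)=F+\langle u,z_L-p_L\rangle+\tfrac\rho2\|z_L-p_L\|^2 .
\]
The iteration from $X^k$ to $X^{k+1}$ updates one block at a time, always using the latest values of the others.
\begin{enumerate}
\item \emph{Backward:} update $z_L,b_L,W_L$, and then $a_l,z_l,b_l,W_l$ for $l=L-1,\dots,1$. The results carry a bar, as in $\bar W_l^{k+1}$.
\item \emph{Forward:} update $W_l,b_l,z_l,a_l$ for $l=1,\dots,L-1$, and then $W_L,b_L,z_L$.
\item \emph{Dual:} set $u\leftarrow u+\rho(z_L-p_L)$.
\end{enumerate}
The updates of $b_l$ and $z_l$ minimize $L_\rho$ over the block. We call these and the dual step the \emph{exact updates}. For $l<L$, each entry of $z_l$ is set to a minimizer $\Pi(p,a)$ of
\[
\psi(z)=(z-p)^2+(a-f(z))^2,
\]
where $p,a$ are the corresponding entries of $p_l,a_l$. Ties are broken by any fixed Borel rule. Thus $(\Pi,f(\Pi))$ is a point of the graph $\Gamma$ of $f$ nearest to $(p,a)$.

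Let $\zeta_l=z_l$ for $l<L$, $\zeta_L=z_L+u/\rho$, and $\delta_l=\nu_l(p_l-\zeta_l)$. Then
\begin{equation}\label{eq:grad}
\begin{gathered}
\nabla_{W_l}L_\rho=\lambda(W_l-\hat W_l)+\delta_la_{l-1}^T,\qquad
\nabla_{b_l}L_\rho=\mu(b_l-\hat b_l)+\delta_l\one,\\
\nabla_{a_l}L_\rho=\nu(a_l-f(z_l))+W_{l+1}^T\delta_{l+1}.
\end{gathered}
\end{equation}
Immediately after an update of $b_l$ we therefore have
\begin{equation}\label{eq:bias}
p_l-\zeta_l=(W_la_{l-1}-\zeta_l)J_l+\frac{\mu\,\hat b_l\one^T}{\mu+N\nu_l},\qquad
J_l=I-\frac{\nu_l\one\one^T}{\mu+N\nu_l}.
\end{equation}
Note that $0\preceq J_l\preceq I$, and that $rJ_l\ne0$ for every nonconstant row vector $r$.

\subsection{The Quadratic Approximation and Its Parameters}\label{sec:steps}
For $w=W_l$ or $w=a_l$, dlADMM replaces $\phi=L_\rho-R-\Omega$ by its linearization plus $\frac12\sum_i\theta_i(w'_i-w_i)^2$, where $\theta$ is a positive array of the same shape as $w$. Minimizing over $w'$ gives the \emph{gradient update}
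\begin{equation}\label{eq:step}
w_i\leftarrow w_i-\frac{g_i}{\theta_i+\lambda_w},\qquad g=\nabla_wL_\rho,
\end{equation}
with $\lambda_w=\lambda$ for $W_l$ and $\lambda_w=0$ for $a_l$. The backtracking routines of \cite{dladmm} start from an unspecified trial value of $\theta$. We fix any $s_0,\varepsilon>0$ and use
\begin{equation}\label{eq:rule}
\theta=s\,\xi,\qquad
s=\begin{cases}s_0+\nu_l\|a_{l-1}\|^2,&w=W_l,\\ s_0+\nu+\nu_{l+1}\|W_{l+1}\|^2,&w=a_l,\end{cases}
\end{equation}
where the entries of $\xi$ are uniform on $[1,1+\varepsilon]$, independently over all entries and updates. The function $\phi$ is quadratic in $w$ with Hessian at most $(s-s_0)I$, so the backtracking test accepts this value at once. The cost of an iteration remains quadratic in the width per sample. All our results concern the rule \eqref{eq:rule}, and ``almost surely'' refers to the factors $\xi$.

\section{Convergence Analysis}\label{sec:convergence}
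Section \ref{sec:assumptions} lists the hypotheses. Section \ref{sec:properties} states four properties of the iteration and derives the theorems from them.

\subsection{Assumptions}\label{sec:assumptions}
\begin{assumption}[Activation Function]\label{ass:1}
One of the following holds.
\begin{itemize}
\item[(P)] $f(t)=\max(t,\alpha t)$ with $0\le\alpha<1$, and $\lambda>0$.
\item[(S)] $f$ is real analytic, $f'>0$, $K_f=\sup|f''|<\infty$, and no row of $x$ is constant.
\end{itemize}
\end{assumption}
Case (P) consists of ReLU and leaky ReLU. Case (S) includes sigmoid, tanh and softplus.
\begin{assumption}[Objective Function]\label{ass:2}
$R$ is convex, real analytic and bounded below, and $\nabla R$ is $H$-Lipschitz. If $\lambda=0$, then $R(z)=\frac H2\|z-y\|^2$ with $H>0$.
\end{assumption}
For $\lambda>0$ this covers both the square loss and the softmax cross-entropy loss.

Minimizing over $z$ reduces Problem \ref{prob:2} to the unconstrained minimization of
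\[
G(\omega,a)=R(p_L)+\Omega+\frac\nu2\sum_{l<L}\sum_{j,i}\operatorname{dist}^2\big(((p_l)_{ji},(a_l)_{ji}),\Gamma\big).
\]
In case (P), $\Gamma$ consists of the rays spanned by $e_+=(1,1)/\sqrt2$ and $e_-=-(1,\alpha)/\sqrt{1+\alpha^2}$. We call $v=(p,a)\in\mathbb R^2$ \emph{regular} if $\langle v,e_+\rangle$, $\langle v,e_-\rangle$ and $0$ are distinct. In case (S), we call it regular if $\psi$ has a unique minimizer and $\psi''>0$ there. A state is regular if all its pairs $((p_l)_{ji},(a_l)_{ji})$ are regular. Near such a state $G$ is analytic (Lemma \ref{lem:local}). A regular state is \emph{second-order stationary} if it is feasible for Problem \ref{prob:2} and $F=G$, $\nabla G=0$, $\nabla^2G\succeq0$.

Finally, $X^0$ is an \emph{active start} if, almost surely, no gradient $g$ in the first backward sweep has a zero entry. It is a \emph{forward-pass start} if it is feasible for Problem \ref{prob:1} and $u^0=-\nabla R(z_L^0)$. Such a start is determined by $\omega^0$.

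\subsection{Key Properties}\label{sec:properties}
Let $\Delta_k^2$ be the sum of the squared lengths of all updates between $X^k$ and $X^{k+1}$, except those of $z_1,\dots,z_{L-1}$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{property}[Descent and Boundedness]\label{p:descent}
On every run and for $k\ge1$ (also for $k=0$ with a forward-pass start),
\[
L_\rho(X^k)-L_\rho(X^{k+1})\ge c\Delta_k^2,\qquad
L_\rho(X^k)\ge\inf R+\Omega(X^k)+\Psi(X^k)+\tfrac{\rho-H}2\|z_L^k-p_L^k\|^2 .
\]
Hence $\Delta_k\to0$. If $\lambda,\mu>0$, the iterates are bounded.
\end{property}

\begin{property}[Capture]\label{p:capture}
If a run has a regular limit point $X^*$, then all states that it visits converge to $X^*$. This point is feasible for Problem \ref{prob:2}, with $F=G$ and $\nabla G=0$. If $\nabla^2G$ is nonsingular there, then $\|X^k-X^*\|+\Delta_k\le C\tau^k$ for some $\tau<1$.
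\end{property}

These two properties rest on familiar arguments. The next two carry the new work.

\begin{property}[Saddle Avoidance]\label{p:avoid}
From an active start, the probability of converging to a regular state at which $\nabla^2G$ has a negative eigenvalue is zero.
\end{property}

The saddle points may be degenerate and need not be isolated. The state $X^k$ has no density, but the sequence of all values taken by $W$ and $a$ does have one. We find a direction in the space of these sequences such that each line in that direction contains at most one sequence trapped near a given saddle point.

\begin{property}[Generic Regularity]\label{p:generic}
In case (P) with $\mu>0$, for Lebesgue-almost every center $\hat\omega$, every limit point of every run is regular and has nonsingular $\nabla^2G$.
\end{property}

This property replaces the continuity assumption of \cite{dladmm}. In particular, it excludes limits at which the two sweeps choose different minimizers of $\psi$.

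\begin{theorem}\label{thm:properties}
Under Assumptions \ref{ass:1} and \ref{ass:2}, Properties \ref{p:descent}--\ref{p:generic} are valid whenever $\rho>2H$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

We can now prove the main result.

\begin{theorem}[Global Convergence to a Local Minimizer]\label{thm:main}
Let $f$ be ReLU or leaky ReLU, let Assumption \ref{ass:2} hold, and let $\rho>2H$ and $\lambda,\mu,\nu>0$. Fix any architecture, any data and any initial state $X^0$. For Lebesgue-almost every center $\hat\omega$, almost surely, $X^k$ converges to a state $X^*=(\omega^*,z^*,a^*,u^*)$ such that $(\omega^*,z^*,a^*)$ is a strict local minimizer of Problem \ref{prob:2}. Moreover $\nabla^2G(\omega^*,a^*)\succ0$, and
\[
\|X^k-X^*\|+\Delta_k\le C\tau^k
\]
for constants $C$ and $\tau<1$ that may depend on the run.
\end{theorem}
\begin{proof}
Discard the null set of centers in Property \ref{p:generic} and the null set for which $X^0$ is not active (Lemma \ref{lem:active}(i)). By Property \ref{p:descent} there is a limit point $X^*$. By Property \ref{p:generic} it is regular and $\nabla^2G$ is nonsingular there. Property \ref{p:capture} gives convergence, the rate and $\nabla G=0$. By Property \ref{p:avoid}, almost surely $\nabla^2G\succeq0$, and hence $\nabla^2G\succ0$. So $(\omega^*,a^*)$ is a strict local minimizer of $G$. On the feasible set we have $F\ge G$, and at $(\omega^*,a^*)$ equality holds only for $z=z^*$. The claim follows.
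\end{proof}

In particular, the conclusion holds with probability one if the center is drawn from a Gaussian distribution of arbitrarily small variance. The next theorem keeps the regularizer exactly as prescribed.

\begin{theorem}[Prescribed Center]\label{thm:fixed}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, with $\rho>2H$, any $\mu\ge0$ and any center.
\begin{itemize}
\item[(a)] In case (P), for almost every $X^0$, almost surely any regular limit point is the limit of the sequence and is second-order stationary.
\item[(b)] In case (S), use a forward-pass start. For almost every $\omega^0$ satisfying
\begin{equation}\label{eq:nu}
2K_f^2\,\big(F(X^0)-\inf R\big)<\nu,
\end{equation}
almost surely either $\|X^k\|\to\infty$ or $X^k$ converges to a second-order stationary state. The first alternative cannot occur if $\lambda,\mu>0$.
\item[(c)] If in (b) we have $\lambda=\mu=0$ and $n_{L-1}\ge N$, then the limit in the second alternative is feasible for Problem \ref{prob:1} and has zero loss. It is a global minimizer of both problems.
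\end{itemize}
\end{theorem}
\begin{proof}
(a) Combine Lemma \ref{lem:active}(ii) with Properties \ref{p:capture} and \ref{p:avoid}.

(b) Unless $\|X^k\|\to\infty$, there is a limit point. Since $\Delta_k\to0$, each of its hidden entries $z$ minimizes the corresponding $\psi$. Put $\gamma=a-f(z)$, so that $z-p=f'(z)\gamma$. Property \ref{p:descent} gives $\nu\gamma^2/2\le F(X^0)-\inf R$, so $K_f|\gamma|<1$ by \eqref{eq:nu}. For every $h$,
\begin{align*}
\psi(z+h)-\psi(z)&=h^2+\big(f(z+h)-f(z)\big)^2-2\gamma\big(f(z+h)-f(z)-f'(z)h\big)\\
&\ge(1-K_f|\gamma|)h^2 .
\end{align*}
Thus the limit point is regular. Now apply Lemma \ref{lem:active}(iii) and Properties \ref{p:descent}--\ref{p:avoid}.

(c) We use a rank-deficiency argument of the kind familiar from matrix factorization \cite{bm,hv}. The rows of $a_{L-1}$ and the row $\one^T$ are $n_{L-1}+1>N$ vectors in $\mathbb R^N$. Hence $w^Ta_{L-1}+\beta\one^T=0$ for some unit vector $w$ and scalar $\beta$. For arbitrary $v\in\mathbb R^{n_L}$ and $h\in\mathbb R^N$, perturb the limit to
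\[
W_L+t\,vw^T,\qquad b_L+t\beta v,\qquad a_{L-1}+t'\,wh^T .
\]
Then $p_L$ changes by $t'W_Lwh^T+tt'vh^T$, and the other terms of $G$ do not depend on $t$. At $t=t'=0$ we get $\partial_t^2G=0$ and $\partial_t\partial_{t'}G=v^T\nabla R(p_L)h$. Since $\nabla^2G\succeq0$, the mixed derivative vanishes. So $\delta_L=\nabla R(p_L)=0$ and $z_L=y$. If $\delta_{l+1}=0$, then \eqref{eq:grad} gives $a_l=f(z_l)$, and the relation $z-p=f'(z)\gamma$ gives $z_l=p_l$, that is, $\delta_l=0$. Downward induction proves feasibility for Problem \ref{prob:1}.
\end{proof}

\section{An Example}\label{sec:example}
With center zero, a ReLU neuron can shrink to zero from its inactive side even though activating it would lower the objective.

\begin{proposition}\label{prop:example}
Let $L=2$, $N=n_0=n_1=n_2=1$, $x=0$, $f=\mathrm{ReLU}$ and $R(z)=\frac12(z-4)^2$. Take $\hat\omega=0$, $\lambda=\mu=s_0=1$, $\nu=36$, $\rho=3$ and $\varepsilon\le1$. There is a nonempty open set of initial states from which every run converges to a point that is not a local minimizer of Problem \ref{prob:2}.
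\end{proposition}
\begin{proof}
Let $X^*$ have $b_2=z_2=u=2$ and all other coordinates zero, so that $F=4$ and $\delta_2=-2$. Along the feasible curve $b_1=z_1=a_1=W_2=t>0$, $W_1=0$, $b_2=2$, $z_2=2+t^2$, we have $F=4-t^2+t^4/2$. So $X^*$ is not a local minimizer.

Put $m=\max(|W_2|,6|a_1|)$, and start near $X^*$ with $z_1^0<0$ and $m^0<-b_1^0$. We check by induction over the updates that $z_1<0$, $m\le1$ and $|\delta_2|\le3$ persist. While these hold, \eqref{eq:step} moves $W_2$ toward $-\delta_2a_1$, and $6a_1$ toward $-\delta_2W_2/6$, by a fraction in $[1/4,1]$. Both targets have modulus at most $m/2$. So $m$ never increases, and $m^k\le(7/8)^km^0$.

Next, $\Pi(b_1,a_1)=b_1$ whenever $|a_1|\le-b_1$. This yields $z_1^k=b_1^k=(36/37)^kb_1^0$ for $k\ge1$. The inequality $|a_1|\le-b_1$ persists because $7/8<36/37$ and $1/6<36/37$.

Finally, the exact updates of the last layer give
\[
\begin{pmatrix}b_2^{k+1}-2\\u^{k+1}-2\end{pmatrix}
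=\frac1{64}\begin{pmatrix}36&4\\-27&13\end{pmatrix}\begin{pmatrix}b_2^k-2\\u^k-2\end{pmatrix}+O\big((m^k)^2\big).
\]
The matrix has norm $5/8$ in the maximum norm. If the start is close enough to $X^*$, then $b_2,z_2,u$ stay close enough to $2$ to keep $|\delta_2|\le3$, and they converge to $2$. Each update of $W_1$ multiplies it by a factor in $[1/2,2/3]$. Hence $X^k\to X^*$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
With slightly random step parameters and a generic center, dlADMM converges linearly to a strict local minimizer of the penalized problem for every ReLU or leaky ReLU network. This holds under the condition $\rho>2H$ that previously gave only critical limit points.

Several questions remain open. Our proofs do not cover arbitrary trial values in the backtracking. Theorem \ref{thm:main} uses $\mu>0$, and for $\mu=0$ our ReLU result is restricted to regular limit points. The linear rate does not bound the time spent near saddle points. In Theorem \ref{thm:fixed}(c), escape to infinity must occur when no interpolating network exists, and it would be useful to have conditions on the data that rule it out.

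\appendix
\section*{Supplementary Materials}
Throughout, Assumptions \ref{ass:1} and \ref{ass:2} hold and $\rho>2H$. We use Fubini's theorem and the fact that a nonzero real analytic function on a Euclidean space has a null zero set without further comment.

\section{Lemmas for the Proofs of Properties}
The \emph{completion} of $(\omega,a)$ is the state with $z_l=\Pi(p_l,a_l)$ for $l<L$, $z_L=p_L$ and $u=-\nabla R(p_L)$. Let $X^*$ be a regular completion. In case (P), call a hidden entry of $z$ \emph{pinned} if it is zero at $X^*$. Let $\cM$ be the linear space of states whose pinned entries vanish (the whole space in case (S)), and let $\cL$ be the restriction of $L_\rho$ to $\cM$.

\begin{lemma}\label{lem:local}
Near $X^*$, the functions $G$ and $\cL$ are analytic, and each update maps $\cM$ into $\cM$ and is analytic in the state and $\xi$. The diagonal blocks of $\cH=\nabla^2\cL(X^*)$ for each $b_l$ and $z_l$ are positive definite. The block for $(z,u)$ is nonsingular, and its Schur complement is $\nabla^2G$. Moreover $\nabla\cL(X^*)=0$ if and only if $\nabla G(\omega^*,a^*)=0$.
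\end{lemma}
\begin{proof}
In case (P), the point of the ray $\mathbb R_+e_\pm$ nearest to $v$ is $\max(\langle v,e_\pm\rangle,0)e_\pm$. So the largest of $\langle v,e_+\rangle,\langle v,e_-\rangle,0$ determines $\Pi$. Near a regular pair, $\Pi$ is either identically zero, or linear and nonzero with $\psi''>0$. In case (S), the bound $|\Pi-p|\le|a-f(p)|$ and uniqueness give continuity of $\Pi$ at a regular pair, and the implicit function theorem gives analyticity nearby.

The block for $b_l$ is $(\mu+N\nu_l)I$. The block for $(z,u)$ is the direct sum of the numbers $\nu\psi''/2>0$ and the nonsingular matrix $\left(\begin{smallmatrix}\nabla^2R+\rho I&I\\I&0\end{smallmatrix}\right)$. The update of $z_L$ is analytic by the implicit function theorem. Finally, the completion of a nearby $(\omega,a)$ is the stationary point of $\cL$ in $(z,u)$, and $\cL=G$ there. This gives the statements about $G$.
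\end{proof}

Call $Y^k=(\bar W^k,\bar a^k,W^k,a^k)$ the \emph{outputs} of iteration $k$. Given a start and arbitrary values of the outputs, the \emph{formal run} performs the exact updates as prescribed, and replaces each gradient update by assignment of the given value. An actual run is the formal run of its own outputs.

\begin{lemma}\label{lem:density}
From an active start, $(Y^1,\dots,Y^k)$ has a Lebesgue density for every $k$.
\end{lemma}
\begin{proof}
If $g$ has no zero entry, the result of \eqref{eq:step} has a density conditionally on the past. We use induction over the gradient updates. The first backward sweep is covered by hypothesis. For a later update, it suffices to show that each entry of $g$, as a function of the earlier outputs of a formal run, is nonzero almost everywhere. Below, $r$ denotes row $m$ of $a_{l-1}$. In case (S) it is nonconstant almost everywhere, since the condition on $x$ forces $N\ge2$. Observe that no exact update reads a barred weight matrix.

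\emph{1. Either update of $a_l$.} With $W=\bar W_{l+1}$,
\begin{equation}\label{eq:poly}
g_{mi}=\nu(a_l-f(z_l))_{mi}+\nu_{l+1}\sum_jW_{jm}\Big(\sum_{m'}W_{jm'}(a_l)_{m'i}+(b_{l+1})_j-(\zeta_{l+1})_{ji}\Big).
\end{equation}
With the other outputs fixed, this is a polynomial in $W$. It is nonzero if column $i$ of $a_l$ is nonzero, which holds almost everywhere because $a_l$ is an earlier output.

\emph{2. Forward update of $W_l$.} The entry $g_{jm}$ is affine in $(\bar W_l)_{jm}$, with slope $\lambda+\nu_l\|r\|^2>0$.

\emph{3. Backward update of $W_l$ in iteration $k+1\ge2$.} Write $W=W_l^k$, $a=a_{l-1}^k$ and $J=J_l$. Applying \eqref{eq:bias} to $b_l^k$ and to $\bar b_l^{k+1}$ gives
\begin{equation}\label{eq:back}
p_l^k=WaJ+\text{const},\qquad g=\lambda W+\nu_l(Wa-\bar\zeta_l)Ja^T+\text{const},
\end{equation}
where $\bar\zeta_l$ is the current value of $\zeta_l$ and the constants depend on neither $W$ nor $\bar a_l^{k+1}$. Suppose that row $j$ of $\bar\zeta_l$ is an entrywise affine function of row $j$ of $p_l^k$, with slopes forming a diagonal matrix $D\preceq I$. Then $g_{jm}$ is affine in $W_{jm}$, with slope
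\begin{equation}\label{eq:slope}
\lambda+\nu_l\,r(J-JDJ)r^T\ \ge\ \lambda+\nu_l\,rJ(I-D)Jr^T .
\end{equation}

Let $l<L$, so that $\bar\zeta_l=\Pi(p_l^k,\bar a_l^{k+1})$. In case (P), $\Pi(p,a)$ always equals one of $0$, $(p+a)/2$ and $(p+\alpha a)/(1+\alpha^2)$. So $g_{jm}$ is selected from finitely many affine functions of $W_{jm}$ with slopes at least $\lambda>0$, and it has finitely many zeros. In case (S), $z=\Pi(p,a)$ implies $a=f(z)+(z-p)/f'(z)$, so $\Pi(p,\cdot)$ is injective. Choose $i$ with $(rJ)_i\neq0$. By \eqref{eq:back}, $g_{jm}$ vanishes for at most one value of $(\bar a_l^{k+1})_{ji}$.

Let $l=L$. If $\lambda>0$, then $g_{jm}$ is analytic in $(W,a)$ and equals $\lambda(W-\hat W_L)_{jm}$ at $a=0$, so it is not identically zero. If $\lambda=0$, the loss is quadratic. With $\chi=H/(H+\rho)$, the exact updates give $u^k/\rho=-\chi p_L^k+\text{const}$ and $\bar\zeta_L=p_L^k-\chi(p_L^k-u^k/\rho-y)$. Thus $D=(1-\chi-\chi^2)I$, and \eqref{eq:slope} is positive.
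\end{proof}

\begin{lemma}\label{lem:active}
The start is active in each of the following situations:
\begin{itemize}
\item[(i)] $\lambda,\mu>0$, any $X^0$, and almost every center;
\item[(ii)] case (P), any center, and almost every $X^0$;
\item[(iii)] case (S), any center, and the forward-pass start of almost every $\omega^0$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw the center, $X^0$ or $\omega^0$, respectively, from a Gaussian distribution independent of the factors $\xi$. It suffices to show that the gradients of the first backward sweep almost surely have no zero entry. We argue along the sweep, so each earlier output has a density conditionally on its past.

(i) No update before that of $W_l$ reads $\hat W_l$, and $g_{jm}$ has slope $-\lambda$ in $(\hat W_l)_{jm}$. For $a_l$, the coefficient of the monomial $W_{jm}$ in \eqref{eq:poly} is affine in $(\hat b_{l+1})_j$ with nonzero slope. So this polynomial is almost surely nonzero, and so is its value at $\bar W_{l+1}$.

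For the other two cases, let $E_{jm}$ be a matrix unit. Moving $(W_l^0,b_l^0)$ in the direction
\begin{equation}\label{eq:dir}
\Big(E_{jm},\ -\frac{\nu_l}{\mu+N\nu_l}E_{jm}a_{l-1}^0\one\Big)
\end{equation}
moves $p_l^0$ in the direction $V=E_{jm}a^0_{l-1}J_l$. So \eqref{eq:back} holds along these lines.

(ii) For $W_L$, the gradient is analytic in $X^0$ and equals $\lambda(W_L^0-\hat W_L)$ when $a_{L-1}^0=0$. For $a_l$, the columns of $a_l^0$ are nonzero and \eqref{eq:poly} applies. For $W_l$ with $l<L$, no update before that of $z_l$ reads $(W_l^0,b_l^0)$. Hence \eqref{eq:slope} leaves finitely many zeros on each line of direction \eqref{eq:dir}.

(iii) Since $f$ is injective, induction on $l$ shows that almost surely $a_l^0$ has nonzero entries and nonconstant rows. The updates of $a_l$ and of $W_l$ with $l<L$ are then handled as in Lemma \ref{lem:density}. For $W_L$, we have $\bar z_L=p_L^0$ and $\bar\zeta_L=p_L^0-\nabla R(p_L^0)/\rho$. The derivative of $g_{jm}$ in the direction \eqref{eq:dir} is
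\[
\lambda+\rho\,r(J_L-J_L^2)r^T+\nabla^2R(p_L^0)[V,V].
\]
This is positive if $\lambda>0$. It is also positive for the square loss, because $V\ne0$.
\end{proof}

In the next two lemmas, $X^*$ is a regular completion with $\nabla\cL(X^*)=0$, so every update fixes it. For $d\in\cM$ put $q(d)=\frac12\langle d,\cH d\rangle$ and $q_\kappa(d)=q(d)+\kappa\|d\|^2$. The derivatives at $X^*$ of a primal update of a block $B$ and of the dual update are
\begin{equation}\label{eq:lin}
d_B\leftarrow d_B-S_B^{-1}(\cH d)_B,\qquad d_u\leftarrow d_u+\rho(\cH d)_u .
\end{equation}
Here $S_B=\cH_{BB}$ for an exact update, and $S_B=\operatorname{diag}(s(X^*)\xi+\lambda_w)\succeq\cH_{BB}$ for a gradient update.

\begin{lemma}\label{lem:cone}
There is $\eta>0$ such that, for every sufficiently small $\kappa>0$, some neighborhood $U$ of $X^*$ has the following property. Take two states in $U\cap\cM$ that satisfy $u=-\nabla R(z_L)$, and apply one iteration to both with the same factors $\xi$. Their differences $d$ before and $d^+$ after the iteration satisfy $q_\kappa(d^+)\le(1+\eta)q_\kappa(d)$.
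\end{lemma}
\begin{proof}
Let $A_\xi$ be the composition of the maps \eqref{eq:lin} over one iteration, and let $\mathcal V=\{d\in\cM:d_u=-\nabla^2R(z_L^*)d_{z_L}\}$. Since $(\cH d)_{z_L}=\nabla^2R(z_L^*)d_{z_L}+d_u+\rho(\cH d)_u$, the last two updates put $A_\xi d$ in $\mathcal V$.

Let $d\in\mathcal V$. A primal step $h$ lowers $q$ by at least $\frac12\langle h,S_Bh\rangle$. In particular, the two steps $h_1,h_2$ of the block $z_L$ lower it by at least $\frac\rho2(\|h_1\|^2+\|h_2\|^2)$. The dual step $h_u$ raises $q$ by
\[
\|h_u\|^2/\rho\le H^2\|h_1+h_2\|^2/\rho\le(2H^2/\rho)\big(\|h_1\|^2+\|h_2\|^2\big).
\]
Because $\rho>2H$, the total decrease is at least $c$ times the sum of all squared steps. Every block is updated and the matrices $S_B$ are bounded, so \eqref{eq:lin} also bounds $\|\cH d\|^2$ by $C$ times this sum. Hence, uniformly in $\xi$,
\[
q(A_\xi d)\le q(d)-c\|A_\xi d-d\|^2-c\|\cH d\|^2\qquad(d\in\mathcal V).
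\]

For the actual differences, $\operatorname{dist}(d,\mathcal V)$ and $\|d^+-A_\xi d\|$ are $o(1)\|d\|$ as $U$ shrinks, uniformly in $\xi$. So, for any $\epsilon_1>0$ and $U$ small enough,
\[
q(d^+)\le q(d)-c\|d^+-d\|^2-c\|\cH d\|^2+\epsilon_1\|d\|^2 .
\]
Diagonalizing $\cH$ gives $\sigma>0$ with $\|\cH d\|^2\ge-\sigma q(d)$ for all $d$. For $\kappa\le c/2$, Young's inequality gives
\[
\kappa\big(\|d^+\|^2-\|d\|^2\big)\le c\|d^+-d\|^2+(2\kappa^2/c)\|d\|^2 .
\]
Adding, we obtain $q_\kappa(d^+)\le(1+c\sigma)q(d)+(\kappa+2\kappa^2/c+\epsilon_1)\|d\|^2$. It remains to take $\eta=c\sigma$, $\kappa\le c\eta/4$ and $\epsilon_1=\eta\kappa/2$.
\end{proof}

Let $\Phi_T(X,Y)$ be the final state of the formal run of $T$ iterations from $X\in\cM$ with outputs $Y$. By Lemma \ref{lem:local}, it is analytic near $(X^*,Y^*)$, where $Y^*$ lists the outputs of the constant run at $X^*$.

\begin{lemma}\label{lem:reach}
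If $\nabla^2G$ has a negative eigenvalue at $X^*$, then there are $T\ge1$ and a direction $v$ such that $d=D_Y\Phi_T(X^*,Y^*)v$ satisfies $q(d)<0$.
\end{lemma}
\begin{proof}
The vector $d$ is computed by starting from $0$, assigning to the blocks $W_l,a_l$ the values listed in $v$, and performing the exact updates in \eqref{eq:lin}.

First suppose that $\nabla^2_{bb}G\succeq0$. Choose $h=(h_W,h_b,h_a)$ with $\nabla^2G[h,h]<0$, and let $v$ assign $(h_W,h_a)$ in both sweeps of every iteration. Let $d^{(T)}$ be the result after $T$ iterations, and assume that $q(d^{(T)})\ge0$ for all $T$. We have $d^{(1)}\in\mathcal V$, and afterwards only the exact updates move. The descent estimate in the proof of Lemma \ref{lem:cone} shows that their steps tend to zero. So the $(b,z,u)$ components of $\cH d^{(T)}$ tend to zero.

These components form the gradient of the quadratic function $q$ on the affine space $\{d_W=h_W,\ d_a=h_a\}$. The range of an affine map is closed, so this function has a stationary point $d^\circ$. Moreover $|q(d^{(T)})-q(d^\circ)|$ is at most a constant times the squared gradient, so $q(d^{(T)})\to q(d^\circ)$. By stationarity in $(z,u)$ and Lemma \ref{lem:local}, we have $2q(d^\circ)=\nabla^2G[h^\circ,h^\circ]$ with $h^\circ=(h_W,d_b^\circ,h_a)$. By stationarity in $b$ and $\nabla_{bb}^2G\succeq0$, the vector $d^\circ_b$ minimizes this form over the bias component. Thus $2q(d^\circ)\le\nabla^2G[h,h]<0$, a contradiction.

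Now suppose that $\nabla^2_{bb}G\not\succeq0$. This matrix is the direct sum of a positive semidefinite block for $b_L$ and one scalar for each hidden bias. So $\partial^2G/\partial\beta^2<0$ for some $\beta=(b_l)_j$ with $l<L$. We must be in case (S), because in case (P) each squared distance is locally a convex quadratic. Take $T=2$, and let the only nonzero entry of $v$ be that of $(\bar a_l)_{j1}$ in the first iteration. Since $\partial_a\Pi=2f'/\psi''\neq0$, this changes $(\bar z_l)_{j1}$ and then $\beta$. The forward sweep resets $d_{a_l}$ to zero before any exact update of layer $l+1$ reads it. So the first iteration ends with $d$ supported on $\beta$ and row $j$ of $z_l$, and $d_\beta\ne0$. In the second iteration, the backward update of $z_l$ yields $2q(d)=d_\beta^2\,\partial^2G/\partial\beta^2<0$. Every other update in that iteration either leaves $d$ unchanged or minimizes $q$ over a block.
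\end{proof}

\section{Proof of Theorem \ref{thm:properties}}\label{app:proof}
We take the four properties in turn.

\begin{proof}[Proof of Property \ref{p:descent}]
Optimality of $z_L^k$ and the dual update give $u^k=-\nabla R(z_L^k)$ for $k\ge1$. A step $h$ lowers $L_\rho$ by at least $\frac{s_0}2\|h\|^2$ in a gradient update, by at least $\frac{\nu_l}2\|h\|^2$ in an update of $b_l$, and by at least $\frac\rho2\|h\|^2$ in an update of $z_L$. The other updates of $z$ do not increase $L_\rho$. If $h_1,h_2$ are the two steps of $z_L$, the dual update raises $L_\rho$ by
\[
\|u^{k+1}-u^k\|^2/\rho\le(2H^2/\rho)\big(\|h_1\|^2+\|h_2\|^2\big).
\]
Since $2H^2/\rho<\rho/2$, the first inequality follows. The second follows from
\[
R(z_L)+\langle\nabla R(z_L),p_L-z_L\rangle\ge R(p_L)-\tfrac H2\|p_L-z_L\|^2 .
\]
Together they bound $\Omega$, $\Psi$ and $z_L-p_L$. If $\lambda,\mu>0$, then $\omega^k$ is bounded, and therefore so are $z_1,a_1,\dots,z_L$ and $u$, in this order.
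\end{proof}

\begin{proof}[Proof of Property \ref{p:capture}]
Let $X^{k_j}\to X^*$. We have $\Delta_k\to0$ and $z_l^k=\Pi(p_l^k,\bar a_l^k)$ for $l<L$, and $\Pi$ is continuous near regular pairs. Hence $X^*$ is the completion of $(\omega^*,a^*)$. For the same reasons, all states from $X^{k_j}$ to $X^{k_j+1}$ lie in $\cM$ for large $j$ and tend to $X^*$.

Let $D_k^2\ge\Delta_k^2$ be the sum of the squared lengths of \emph{all} updates from $X^k$ to $X^{k+1}$. If $k\ge1$ and these states are close to $X^*$ in $\cM$, then
\begin{equation}\label{eq:local}
\|\nabla\cL(X^k)\|+\|X^{k+1}-X^k\|\le CD_k,\qquad \cL(X^k)-\cL(X^{k+1})\ge cD_k^2 .
\end{equation}
Indeed, each partial gradient is either zero just after its block is updated, or a bounded multiple of the step just before, and $\nabla\cL$ is locally Lipschitz. The second inequality follows as in Property \ref{p:descent}, since $\cL$ is locally strongly convex in each $z_l$. Taking $k=k_j$ gives $\nabla\cL(X^*)=0$. So every update fixes $X^*$, and \eqref{eq:local} holds whenever $X^k\in\cM$ is close enough to $X^*$.

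Put $e_k=L_\rho(X^k)-L_\rho(X^*)$, which decreases to zero. The {\L}ojasiewicz inequality for analytic functions \cite{loj} gives $\vartheta\in(0,1)$ such that $|\cL(X)-\cL(X^*)|^\vartheta\le C\|\nabla\cL(X)\|$ near $X^*$. With \eqref{eq:local} and concavity, for $e_k>0$,
\[
e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)e_k^{-\vartheta}(e_k-e_{k+1})\ge cD_k .
\]
If $e_k=0$, then $D_k=0$. Thus, while the run stays in the neighborhood, the distance it travels after $X^{k_j}$ is at most $Ce_{k_j}^{1-\vartheta}$. For large $j$ it cannot leave, and all its states converge to $X^*$.

If $\nabla^2G$ is nonsingular, so is $\cH$, and $\|X-X^*\|\le C\|\nabla\cL(X)\|$ nearby. Then $e_k\le C\|X^k-X^*\|^2\le CD_k^2\le C(e_k-e_{k+1})$ for large $k$. So $e_k$, $D_k$ and $\|X^k-X^*\|$ decay geometrically.
\end{proof}

\begin{proof}[Proof of Property \ref{p:avoid}]
Let $\mathcal S$ be the set of regular completions at which $\nabla G=0$ and $\nabla^2G\not\succeq0$. Fix $X^*\in\mathcal S$ and take $T,v,d$ from Lemma \ref{lem:reach}. Choose $\kappa$ so small that $q_\kappa(d)<0$ and Lemma \ref{lem:cone} applies, and choose a ball $\mathcal B$ around $d$ on which $q_\kappa<0$. Let $U$ be a bounded open box around $X^*$ on which Lemma \ref{lem:cone} holds. Shrink it so that $D_Y\Phi_T(X,Y)v\in\mathcal B$ whenever $X\in U\cap\cM$ and every entry of $Y$ lies in the corresponding side of $U$. Shrink it also so that updates of $z$ made in $U$ set the pinned entries to zero.

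For $k_0\ge1$, let $\mathcal E$ be the event that all states visited from $X^{k_0}$ onward lie in $U\cap\cM$. We claim that $\mathbb P(\mathcal E)=0$. Fix $Y^1,\dots,Y^{k_0}$ and all factors $\xi$ used after iteration $k_0+T$. Let $Z$ be the Borel set of those $Y=(Y^{k_0+1},\dots,Y^{k_0+T})$ for which the formal run, continued by the algorithm with these factors, stays in $U\cap\cM$ from $X^{k_0}$ onward.

Suppose that $Y$ and $Y+tv$ both lie in $Z$, with $t\neq0$. The two states at time $k_0+T$ differ by
\[
t\int_0^1D_Y\Phi_T(X^{k_0},Y+t'tv)\,v\,dt'\ \in\ t\mathcal B ,
\]
so $q_\kappa$ is negative on this difference. Both states satisfy $u=-\nabla R(z_L)$, because formal runs perform the exact updates. By Lemma \ref{lem:cone}, $q_\kappa$ tends to $-\infty$ along the later differences. This is impossible, since both runs stay in $U$. Hence $Z$ meets every line parallel to $v$ at most once, and $Z$ is null. The vector $(Y^1,\dots,Y^{k_0+T})$ has a density by Lemma \ref{lem:density} and is independent of the later factors. So $\mathbb P(\mathcal E)=0$.

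Countably many of the boxes $U$ cover $\mathcal S$. By Property \ref{p:capture}, a run as in Property \ref{p:avoid} has its limit in $\mathcal S$, and all its states eventually lie in one of these boxes. One iteration later they also lie in the corresponding $\cM$. A countable union over the boxes and $k_0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Property \ref{p:generic}]
We show that all limit points are critical points of finitely many analytic functions, and then apply Sard's theorem to these functions.

\emph{Step 1: the limit equations.} Take a convergent subsequence of $X^k$, with limit $(\omega,z,a,u)$, and refine it so that $\bar z^{k+1}\to\bar z$. Since $\Delta_k\to0$, each hidden entry of $z$ and the corresponding entry of $\bar z$ minimize the same $\psi$, although they may differ. Also $z_L=\bar z_L=p_L$ and $u=-\nabla R(p_L)$. The parameters \eqref{eq:rule} are bounded, so the gradients used in the backward sweep tend to zero. By \eqref{eq:grad} and the optimality of $\bar b_l$,
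\begin{equation}\label{eq:limit}
\lambda(W_l-\hat W_l)+\bar\delta_la_{l-1}^T=0,\quad
\mu(b_l-\hat b_l)+\bar\delta_l\one=0,\quad
\nu(a_l-f(z_l))+W_{l+1}^T\bar\delta_{l+1}=0,
\end{equation}
where $\bar\delta_l=\nu(p_l-\bar z_l)$ for $l<L$ and $\bar\delta_L=\nabla R(p_L)$.

\emph{Step 2: symmetrization.} We claim that there is a finite set of symmetric $2\times2$ matrices $M$, depending only on $\alpha$, with
\begin{equation}\label{eq:M}
M\succeq0,\qquad M_{12}\le0<M_{22},
\end{equation}
such that each hidden pair $v=(p,a)^T$ of the limit satisfies $(p-\bar z,\ a-f(z))^T=Mv$ for one of them. For $s\in\{\alpha,1\}$, let $M^{s}$ be the orthogonal projection onto the line spanned by $(-s,1)^T$. If $z=\bar z$, one of $I,M^\alpha,M^1$ works.

If $z\ne\bar z$, then $\langle v,e_+\rangle=\langle v,e_-\rangle>0$. So $v=te$ with $t>0$ and $e=e_++e_-$. Since $\alpha<1$, the coordinates of $e$ satisfy $e_1<0<e_2$. Hence $M^se$ is a positive multiple of $(-s,1)^T$ for both values of $s$. If $\bar z$ and $z$ lie on the rays of slopes $\bar s$ and $s$, then
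\[
(p-\bar z,\ a-f(z))^T=tr,\qquad r=\big((M^{\bar s}e)_1,\ (M^se)_2\big)^T,\qquad r_1\le0<r_2 .
\]
Thus $\langle r,e\rangle>0$, and $M=rr^T/\langle r,e\rangle$ satisfies \eqref{eq:M} and $Mv=tr$. This proves the claim.

Let $\mathbf M=(M_{lji})$ range over the finitely many assignments of such matrices to the hidden entries, and put
\[
Q_{\mathbf M}(\omega,a)=R(p_L)+\frac\nu2\sum_{l<L}\sum_{j,i}v_{lji}^TM_{lji}v_{lji},\qquad v_{lji}=((p_l)_{ji},(a_l)_{ji})^T .
\]
By the claim, \eqref{eq:limit} says that $\nabla(Q_{\mathbf M}+\Omega)(\omega,a)=0$ for some $\mathbf M$.

\emph{Step 3: elimination of $a$.} For fixed $\omega$, the function $Q_{\mathbf M}$ is strongly convex in $a$. Indeed, $R(p_L)$ is convex in $a$, and the sum is a convex quadratic. In a null direction of its Hessian, $p_1$ does not vary, so $M_{22}>0$ forces $a_1$ not to vary. Then $p_2$ does not vary, and so on through the layers. Hence $\nabla_aQ_{\mathbf M}=0$ has a unique solution $a_{\mathbf M}(\omega)$, which is analytic on the whole parameter space. Let $\Lambda$ multiply weights by $\lambda$ and biases by $\mu$, and define
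\[
\Theta_{\mathbf M}(\omega)=\omega+\Lambda^{-1}\nabla_\omega Q_{\mathbf M}(\omega,a_{\mathbf M}(\omega)).
\]
This analytic map does not depend on the center. The critical points of $Q_{\mathbf M}+\Omega$ are the pairs $(\omega,a_{\mathbf M}(\omega))$ with $\Theta_{\mathbf M}(\omega)=\hat\omega$. At such a pair, the Schur complement of the $a$-block of the Hessian is $\Lambda D\Theta_{\mathbf M}(\omega)$. By Sard's theorem, for almost every $\hat\omega$ all these Hessians are nonsingular.

\emph{Step 4: regularity.} The nonregular pairs form three lines, each of the form $p+\beta a=0$ with $\beta\ge0$. Fix one line and one entry $(l,j,i)$, write $M=M_{lji}$, and evaluate $p+\beta a$ at $(\omega,a_{\mathbf M}(\omega))$. The result is analytic in $\omega$. When all weights vanish, $p=(b_l)_j$ and $a=-M_{12}p/M_{22}$, so it equals
\[
(b_l)_j\,(1-\beta M_{12}/M_{22}).
\]
By \eqref{eq:M} the second factor is at least $1$, so the function is not identically zero. Hence the set $Z_{\mathbf M}$ of those $\omega$ for which $(\omega,a_{\mathbf M}(\omega))$ has a nonregular pair is null. Its image $\Theta_{\mathbf M}(Z_{\mathbf M})$ under a smooth map is null as well.

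Now let $\hat\omega$ avoid these images and the critical values of all $\Theta_{\mathbf M}$. By Steps 2--4, every limit point is regular. Near a regular point, $G$ coincides with $Q_{\mathbf M}+\Omega$ for an assignment using only $I,M^\alpha,M^1$. Its gradient vanishes at the limit point by Property \ref{p:capture}, so its Hessian is nonsingular by Step 3.
\end{proof}

\end{document}
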